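# A DIRECT PROOF THAT GREEDY CHECKPOINT REUSE SAVES HALF THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training runs on overlapping data mixtures can share their early stages, and the arbitrary-order Mixture Training Reuse problem (MTR-a) asks for the tree of checkpoints that saves the most work. Greedy agglomeration is known to recover at least half of the optimal saving. The existing proofs reduce to binary trees, show that the greedy merge weights are monotone, compare two partitions at every threshold, and integrate. We replace all four steps with one charging argument: number the targets in the order in which the greedy rule first merges them, and charge each edge of a competing tree to the highest-numbered target below it. The proof needs no auxiliary lemma and gives the full guarantee, for arbitrary tie-breaking and even for unequal training budgets.

## 1 INTRODUCTION

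Data-mixture search trains many small models, each on a different blend of the same sources (Liu et al., 2025). When two blends overlap, their common part can be trained once and stored as a checkpoint. Anonymous (2026) formalize the resulting planning task as MTR-a and study a greedy planner, which repeatedly joins the two groups of targets with the most in common. Their main theorem (Theorem 3 there) says that this planner saves at least half as much as an optimal plan.

Their proof has several stages. The optimal tree is relabeled with canonical checkpoints and made binary, and the greedy merge weights are shown to be nonincreasing. For each threshold, the optimal tree is then cut into a forest, whose components are counted against an intermediate greedy partition. Finally, the counts are integrated over all thresholds. This leads to the question we address: can the two trees be compared directly?

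They can, if savings are counted per target. Every ordering of the targets splits a reuse plan into edge-disjoint paths, one ending at each target. Each target saves exactly the work already done where its path begins. With the ordering supplied by the greedy run, this saving is at most the weight of the target's first greedy merge. A merge is the first for at most two targets, which gives the factor of two.

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 defines the problem, Section 4 states the guarantee and its tightness, and Section 5 concludes. Appendix A contains complete proofs, which rely on no outside result.

## 2 RELATED WORK

The closest works are Anonymous (2026) and He (2026, Theorem 6). The latter proves the same tight guarantee for weighted sets, in the setting of prefix caching. It also reduces to binary hierarchies, proves monotonicity of the merge weights, counts at each threshold, and integrates. These are the only earlier proofs known to us. The guarantee is due to those authors, and our contribution is the proof. The merge rule is older: Rao et al. (1992) use it for rectilinear Steiner arborescences in the plane, where they bound the cost by twice the optimum. Tarhio & Ukkonen (1988) prove an analogous half-of-the-savings bound for greedy superstrings.

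Our ingredients have precedents. Charging a vertex to the first chosen edge that covers it is the standard analysis of greedy weighted matching (see Avis, 1983), and Preis (1999) shows that locally heaviest edges suffice there. Splitting a tree into paths according to an order on its leaves is familiar as the elder rule for merge trees (Edelsbrunner & Harer, 2010). He (2026, Section 6.3) bounds a shared node by the overlap of two leaves below it, and so bounds the optimal saving by a maximum spanning tree. That paper notes that this bound can be loose by a factor linear in the number of targets. We use the same pairwise estimate, but pair each target only with one that is *later in the greedy order*. This restriction lets the matching charge apply to a whole tree.

## 3 PROBLEM FORMULATION

The input consists of $m\ge2$ *targets* $p^{(1)},\dots,p^{(m)}\in\mathbb R^d_{\ge0}$, whose coordinates are the amounts of data required from $d$ sources. (A single target admits no saving.) Training them separately costs $M=\sum_j\|p^{(j)}\|_1$. In Anonymous (2026) every target has norm one, so $M=m$. We do not need this normalization.

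A *plan* is a finite rooted tree $T$ with a *checkpoint* $c(u)\in\mathbb R^d_{\ge0}$ at each node $u$, such that:

- the root has checkpoint $0$;
- the leaves are indexed by $[m]$, and leaf $j$ has checkpoint $p^{(j)}$;
- $c(u)\le c(v)$ coordinatewise whenever $v$ is a child of $u$.

The edge from $u$ to its child $v$ costs $\|c(v)-c(u)\|_1=\|c(v)\|_1-\|c(u)\|_1$, so costs telescope along downward paths. We write $\mathrm{cost}(T)$ for the sum of the edge costs and $\Phi(T)=M-\mathrm{cost}(T)$ for the *reuse gain*.

**Problem 1** (MTR-a). *Find a plan of minimum cost or, equivalently, of maximum reuse gain.*

## 4 GREEDY AGGLOMERATION FOR MTR-A

We first describe the planner and state its guarantee. We then record that the constant cannot be improved.

### 4.1 THE 1/2 GUARANTEE BY CHARGING TO FIRST MERGES

For nonempty $S\subseteq[m]$, let $q(S)$ be the coordinatewise minimum of the targets in $S$, and let $w(S)=\|q(S)\|_1$.

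The planner maintains a partition of $[m]$ into *blocks*, together with a plan whose root has one child, with checkpoint $q(A)$, for each block $A$. Initially the blocks are singletons and all leaves hang from the root, so the gain is zero. To *merge* blocks $A$ and $B$, it replaces them by $A\cup B$ and moves their two nodes under a new child of the root with checkpoint $q(A\cup B)$. The *weight* of this merge is $g=w(A\cup B)$. Two edges of total cost $w(A)+w(B)$ become three edges of total cost $g+(w(A)-g)+(w(B)-g)$, so the merge saves exactly $g$.

The greedy rule performs a merge of largest weight, breaking ties arbitrarily, until one block remains. If the weights are $g_1,\dots,g_{m-1}$, the resulting plan $T_{\mathrm g}$ has

$$\Phi(T_{\mathrm g})=\sum_{t=1}^{m-1}g_t. \tag{1}$$

**Theorem 1** (Greedy guarantee). *Every plan $T$ satisfies $\Phi(T)\le2\Phi(T_{\mathrm g})$, that is, $\mathrm{cost}(T_{\mathrm g})\le\frac12\big(M+\mathrm{cost}(T)\big)$.*

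Taking unit-norm targets and an optimal $T$ gives Theorem 3 of Anonymous (2026). Taking weighted indicator vectors of sets gives the inequality in Theorem 6 of He (2026).

For intuition, imagine executing $T$ one target at a time, in the reverse of the order in which the greedy rule first merges them. Each target starts either from scratch or from a checkpoint shared with a target already trained. That other target was still a singleton when the greedy rule first merged the current one. The greedy rule could have joined the two, so the merge it chose saved at least as much as this checkpoint does.

The argument compares a chosen merge only with pairs of singletons, one of which takes part in that merge. It therefore covers other merge rules as well.

**Corollary 1** (Local and approximate choices). *Let $0<\rho\le1$, and let $T'$ be built by any sequence of $m-1$ merges. Suppose that whenever a singleton block $\{j\}$ is merged, the merge has weight at least $\rho\,w(\{j,k\})$ for every other singleton block $\{k\}$ present just before it. Then $\Phi(T')\ge\frac\rho2\Phi(T)$ for every plan $T$.*

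### 4.2 TIGHTNESS OF THE FACTOR 1/2

The worst case is the familiar one for greedy matching: a three-edge path whose middle edge is slightly heavier than the others. For completeness we include the instance of Anonymous (2026, Theorem 4), relabeled to display the path.

**Theorem 2** (Tightness). *On four unit-norm targets, the ratio $\Phi(T_{\mathrm g})/\max_T\Phi(T)$ can be arbitrarily close to $1/2$.*

## 5 CONCLUSION

The greedy guarantee for MTR-a follows from a single path decomposition of the competing plan. No target saves more than the weight of its first greedy merge, and each merge is counted at most twice. The competing plan needs no normal form, and the merge weights are never compared with one another.

### AI use statement

This note, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. Provable checkpoint reuse for RegMix proxy swarms. Submission to ICLR 2027, 2026.

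David Avis. A survey of heuristics for the weighted matching problem. *Networks*, 13(4):475–493, 1983.

Herbert Edelsbrunner and John Harer. *Computational Topology: An Introduction*. American Mathematical Society, 2010.

Rong He. Prefix sharing is a sorting problem, 2026. *arXiv preprint arXiv:2609.13692*.

Qian Liu, Xiaosen Zheng, Niklas Muennighoff, Guangtao Zeng, Longxu Dou, Tianyu Pang, Jing Jiang, and Min Lin. RegMix: Data mixture as regression for language model pre-training. In *International Conference on Learning Representations*, 2025.

Robert Preis. Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs. In *Symposium on Theoretical Aspects of Computer Science*, 1999.

Sailesh K. Rao, P. Sadayappan, Frank K. Hwang, and Peter W. Shor. The rectilinear Steiner arborescence problem. *Algorithmica*, 7:277–288, 1992.

Jorma Tarhio and Esko Ukkonen. A greedy approximation algorithm for constructing shortest common superstrings. *Theoretical Computer Science*, 57:131–145, 1988.

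## A PROOFS

**Theorem 1** (Greedy guarantee). *Every plan $T$ satisfies $\Phi(T)\le2\Phi(T_{\mathrm g})$, that is, $\mathrm{cost}(T_{\mathrm g})\le\frac12\big(M+\mathrm{cost}(T)\big)$.*

*Proof of Theorem 1.* Number the targets in the order in which the greedy rule first merges them, breaking ties arbitrarily. Let $h_j\ge0$ be the weight of the first merge involving $j$. If $k>j$, then $\{j\}$ and $\{k\}$ were both blocks just before that merge, so

$$w(\{j,k\})\le h_j. \tag{2}$$

Charge each edge of $T$ to the highest-numbered leaf below it. The edges charged to $j$ form the path obtained by climbing from leaf $j$ to the first node $u_j$ that is the root or has a leaf $k>j$ below it. In the first case $c(u_j)=0$. In the second, $c(u_j)\le p^{(j)}$ and $c(u_j)\le p^{(k)}$, so $\|c(u_j)\|_1\le w(\{j,k\})$. By (2), we have $\|c(u_j)\|_1\le h_j$ in both cases.

The path charged to $j$ costs $\|p^{(j)}\|_1-\|c(u_j)\|_1$, and each greedy merge is the first merge of at most two targets. Summing over $j$ and using (1),

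$$\Phi(T)=\sum_{j=1}^m\|c(u_j)\|_1\;\le\;\sum_{j=1}^m h_j\;\le\;2\sum_{t=1}^{m-1}g_t=2\Phi(T_{\mathrm g}).\qquad\square$$

**Corollary 1** (Local and approximate choices). *Let $0<\rho\le1$, and let $T'$ be built by any sequence of $m-1$ merges. Suppose that whenever a singleton block $\{j\}$ is merged, the merge has weight at least $\rho\,w(\{j,k\})$ for every other singleton block $\{k\}$ present just before it. Then $\Phi(T')\ge\frac\rho2\Phi(T)$ for every plan $T$.*

*Proof of Corollary 1.* Define the numbering and the $h_j$ from the merges that build $T'$. Identity (1) holds for every merge sequence, so the greedy choice was used only in (2). The hypothesis replaces (2) by $w(\{j,k\})\le h_j/\rho$. The same argument then gives $\Phi(T)\le\sum_j h_j/\rho\le2\Phi(T')/\rho$. $\square$

**Theorem 2** (Tightness). *On four unit-norm targets, the ratio $\Phi(T_{\mathrm g})/\max_T\Phi(T)$ can be arbitrarily close to $1/2$.*

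*Proof of Theorem 2.* For $0<x<1/2$ and $y=1-x$, take

$$p^{(1)}=(y,x,0,0,0),\quad p^{(2)}=(0,x,y,0,0),\quad p^{(3)}=(0,0,y,x,0),\quad p^{(4)}=(0,0,0,x,y).$$

Among sets of two or more targets, only $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$ have positive weight, namely $x$, $y$ and $x$. The greedy rule forms $\{2,3\}$ first and gains nothing afterwards, so $\Phi(T_{\mathrm g})=y$. Forming $\{1,2\}$ and $\{3,4\}$ gains $2x$. The ratio is therefore at most $(1-x)/(2x)$, which tends to $1/2$ as $x\to1/2$, and it is at least $1/2$ by Theorem 1. $\square$
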